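# Oracle properties of the direction adaptive lasso via a monotonicity argument

Claude

*Autonomous unpublished manuscript*

Jiang and Xia (2011) select the threshold variable of a smooth threshold autoregressive model by penalizing the direction of its coefficient vector. We give a short proof of their oracle theorem. The criterion is not convex, but near the true value it increases along every ray leaving the fit restricted to the true threshold variables. Both oracle properties follow from this fact, under the original tuning conditions. We assume a stationary, ergodic, nondegenerate model with a positive density, and a moment condition that the original theorem leaves unstated; a finite fourth moment is enough. A separate argument extends the result from the consistent local minimizer to global minimizers over any open parameter set, up to a sign symmetry of the model.

**Keywords and phrases:** Adaptive lasso, Direction penalty, Oracle property, Smooth threshold AR model.

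## 1. INTRODUCTION

The threshold autoregressive model of Tong and Lim (1980) switches between linear regimes when a lagged observation crosses a level. Chan and Tong (1986) made the switch smooth. Jiang and Xia [6] let it depend on several lags, through the STAR$(p,q)$ model

$$
y_t=a_0+\sum_{j=1}^p a_jy_{t-j}+\Big(b_0+\sum_{j=1}^p b_jy_{t-j}\Big)\Phi\Big(\theta_0+\sum_{j=1}^q\theta_jy_{t-j}\Big)+\varepsilon_t, \tag{1}
$$

where $\Phi$ is the standard normal distribution function. To find the relevant lags, they apply the adaptive lasso of Zou (2006) to $\vartheta/\|\vartheta\|$, where $\vartheta=(\theta_1,\dots,\theta_q)^\top$. Their main result [6, Theorem 4.2] is that this estimator identifies the nonzero $\theta_j$ and has the limit law of least squares fitted with those lags known.

Their proof has four stages: the least squares theory of Klimko and Nelson (1978), a limit law for the estimated direction, the epi-convergence theorem of Geyer (1994), and an analysis of the Karush–Kuhn–Tucker conditions. The third stage appeals to convexity, although the sum of squares is not convex in $\theta$. The other standard route, that of Fan and Li (2001), establishes the rate, the sparsity and the limit law of the penalized estimator in turn.

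We use one lemma on smooth criteria and one derivative in a scalar variable. Near the true value, the penalty on the relevant lags is smooth and small, so we count it as part of the loss. We minimize this loss with the irrelevant lags removed, and check that the full criterion increases along every ray from the resulting point. No subgradient, argmin theorem or limit law for the direction is needed. The only limit theorems used are the ergodic theorem and the central limit theorem of Billingsley (1961).

Solving a restricted problem and then verifying its solution is a known device. It is the primal–dual witness method of Wainwright (2009), and the restricted solution is the "biased oracle estimator" of Bradic, Fan and Wang (2011). The closest work is Loh and Wainwright (2017), who treat nonconvex losses and prove uniqueness of stationary points by generalized gradients. Their penalties are sums of functions of single coordinates, which the direction penalty is not. The step specific to our proof is the identity (8), which gives optimality and uniqueness together.

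Section 2 states the assumptions and the lemma on smooth criteria. Section 3 gives the oracle theorem. Section 4, which is not needed for that theorem, shows that the local minimizer is also global, a point not proved in [6]. The proofs are in the Appendix.

## 2. THE CONDITIONAL LEAST SQUARES ESTIMATOR

Put $m=\max(p,q)$ and $l_t=(y_{t-1},\dots,y_{t-m})^\top$. For $l\in\mathbb R^m$, let $x$ and $s$ consist of a 1 followed by the first $p$ and the first $q$ coordinates of $l$, respectively. With $\eta=(a^\top,b^\top,\theta^\top)^\top\in\mathbb R^{2p+q+3}$, define

$$
g(\eta,l)=x^\top a+(x^\top b)\Phi(s^\top\theta),\qquad
Q_T(\eta)=\sum_{t=m+1}^T\{y_t-g(\eta,l_t)\}^2 .
$$

A superscript 0 marks true values, and $\varphi=\Phi'$. Let $\dot g_t=\partial g(\eta^0,l_t)/\partial\eta$ and $U=E(\dot g_t\dot g_t^\top)$. Let $H_t(\eta)$ be the Hessian of the $t$-th term of $Q_T$. For a set $J$ of coordinates, $\eta_J$ and $U_J$ are the corresponding subvector and principal submatrix. We assume the following.

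**(C1)** The series $\{y_t\}$ is a stationary ergodic solution of (1), and $l_t$ has an almost everywhere positive density. The error $\varepsilon_t$ is independent of $\{y_u:u<t\}$, with mean 0 and variance $\sigma^2\in(0,\infty)$.

**(C2)** $b^0\ne0$ and $\vartheta^0\ne0$.

**(C3)** $U$ is finite, and $E\sup_{\|\eta-\eta^0\|\le r}\|H_t(\eta)\|<\infty$ for some $r>0$.

Since $\Phi$, $\varphi$ and $\varphi'$ are bounded, $\|H_t(\eta)\|$ and $\|\dot g_t\|^2$ are at most a constant times $(1+|y_t|+\|l_t\|)^4$, locally in $\eta$. Thus (C3) holds whenever $Ey_t^4<\infty$.

**Remark 2.1.** Condition (C1) is assumed in [6]. Conditions (C2) and (C3) are not listed there. Without (C2), the information matrix that the theorem inverts is singular. Without a further moment condition, it can be infinite. For example, let

$$
y_t=\tfrac12y_{t-1}+\tfrac14y_{t-2}\Phi(z_t)+\varepsilon_t,\qquad z_t=y_{t-1}-\tfrac12y_{t-2}.
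$$

The diagonal entry of $U$ for $\theta_2$ is $E\{y_{t-2}^4\varphi^2(z_t)\}/16$. Here $|z_t|\le|y_{t-3}|+|\varepsilon_{t-1}|$, and this bound is independent of $\varepsilon_{t-2}$. The entry is therefore infinite if $E\varepsilon_t^4=\infty$.

We do not claim that finiteness of $U$ alone suffices. However, the second half of (C3) is used only to obtain the continuity property (4) below, and may be replaced by it. That property is a weaker form of (19) and (21) in [6], on which the original proof rests. Our proof thus applies whenever those two steps of the original proof are valid.

**Lemma 2.2.** *Under (C1)–(C3), $U$ is positive definite, and every sufficiently small closed ball $B$ centered at $\eta^0$ has the following property.*

*Let $F_T=Q_T+R_T$, where $R_T$ is a random $C^2$ function on $B$ with*

$$
\sup_B\big(\|\nabla R_T\|+\|\nabla^2R_T\|\big)=o_p(\sqrt T).
$$

*Let $J$ be a set of coordinates outside which $\eta^0$ vanishes, and let $\eta^*$ minimize $F_T$ over the points of $B$ that vanish outside $J$. Then:*

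1. *With probability tending to one, $\nabla^2F_T$ is positive definite throughout $B$, the point $\eta^*$ is interior to $B$, and $\{\nabla F_T(\eta^*)\}_J=0$.*
2. *$\nabla F_T(\eta^*)=O_p(\sqrt T)$ and $\sqrt T(\eta^*-\eta^0)_J\Rightarrow N(0,\sigma^2U_J^{-1})$.*

Take $R_T=0$ and let $J$ contain all coordinates. The lemma then gives a $\sqrt T$-consistent local minimizer $\eta_T^{LS}$ of $Q_T$. By strict convexity on $B$, any consistent root of $\nabla Q_T=0$ equals $\eta_T^{LS}$ with probability tending to one. It is therefore the least squares estimator used in [6].

## 3. THE DIRECTION ADAPTIVE LASSO ESTIMATOR

For $\lambda_T>0$ and $\gamma>0$, the criterion of Jiang and Xia is

$$
Q_T^{DAL}(\eta)=Q_T(\eta)+\lambda_T\sum_{j=1}^q\tilde w_j\frac{|\theta_j|}{\|\vartheta\|},
\qquad
\tilde w_j=\left(\frac{\|\vartheta^{LS}\|}{|\theta_j^{LS}|}\right)^{\gamma}. \tag{2}
$$

It is defined for $\vartheta\ne0$, and an infinite weight is read as the constraint $\theta_j=0$.

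Let $K=\{1\le j\le q:\theta^0_j\ne0\}$, $\bar K=\{1,\dots,q\}\setminus K$ and $\kappa=|K|$. In what follows, $J$ consists of the $2p+\kappa+3$ coordinates of $\eta$ other than $\theta_j$, $j\in\bar K$.

**Theorem 3.1.** *Assume (C1)–(C3), $\lambda_T/\sqrt T\to0$ and $\lambda_TT^{(\gamma-1)/2}\to\infty$. Let $B$ be a sufficiently small closed ball centered at $\eta^0$. With probability tending to one, $Q_T^{DAL}$ has exactly one local minimizer $\eta_T^{DAL}$ in $B$, and this point minimizes it over $B$. It has the following properties.*

1. *Selection consistency:*
$$
P\big(\{1\le j\le q:\theta_j^{DAL}\neq0\}=K\big)\to1 .
$$
2. *Oracle limit law:*
$$
\sqrt T(\eta_T^{DAL}-\eta^0)_J\Rightarrow N_{2p+\kappa+3}(0,\sigma^2U_J^{-1}).
$$

The matrix $\sigma^2U_J^{-1}$ is written $I^{-1}(\eta_{0,(K)})$ in [6], so these are the two conclusions of [6, Theorem 4.2]. Because $B$ does not shrink with $T$, they hold for every consistent sequence of local minimizers.

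**Remark 3.2.** Replacing both norms in (2) by 1 gives the ordinary adaptive lasso. The same proof applies, with the derivative in (8) equal to 1. This recovers [6, Theorem 3.1] under (C1)–(C3).

## 4. THE GLOBAL MINIMIZER

Since $\Phi(-z)=1-\Phi(z)$, the reflection

$$
\eta=(a,b,\theta)\longmapsto\check\eta=(a+b,-b,-\theta)
$$

preserves $g$, the weights and both criteria. A global minimizer can therefore be determined only up to reflection. Asymptotically this is the only ambiguity, even when the parameter set is unbounded.

**Lemma 4.1.** *Assume (C1) and (C2). Let $B$ be a closed ball of positive radius centered at $\eta^0$, and let $\check B$ be its reflection. Then almost surely*

$$
\liminf_{T\to\infty}\ \inf_{\eta\notin B\cup\check B}T^{-1}Q_T(\eta)>\sigma^2 .
$$

**Corollary 4.2.** *Under the assumptions of Theorem 3.1, let $\Theta$ be any open set containing $\eta^0$. With probability tending to one, the sets of minimizers of $Q_T$ and $Q_T^{DAL}$ over $\Theta$ are, respectively,*

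$$
\{\eta_T^{LS},\check\eta_T^{LS}\}\cap\Theta
\qquad\text{and}\qquad
\{\eta_T^{DAL},\check\eta_T^{DAL}\}\cap\Theta .
$$

Hence every global minimizer of (2) is selection consistent, and it has the oracle limit law once its sign is matched to that of $\theta^0$. No matching is needed if $\check\eta^0$ lies outside the closure of $\Theta$.

## APPENDIX A. PROOFS

*Proof of Lemma 2.2.* **Step 1.** Write $z^0=s^\top\theta^0$. For polynomials $P_1,P_2,P_3$ in $l$,

$$
P_1+P_2\Phi(z^0)+P_3\varphi(z^0)\equiv0\quad\Longrightarrow\quad P_1=P_2=P_3=0. \tag{3}
$$

To see this, restrict to a line on which $z^0$ is not constant. Letting $z^0\to-\infty$ gives $P_1\to0$, so $P_1$ vanishes on the line. Letting $z^0\to+\infty$ then gives the same for $P_2$, and hence $P_3$ vanishes too. Such lines cover $\mathbb R^m$, because $\vartheta^0\ne0$.

Suppose $v^\top Uv=0$, where $v=(v_a,v_b,v_\theta)$. By positivity of the density and continuity,

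$$
x^\top v_a+(x^\top v_b)\Phi(z^0)+(x^\top b^0)(s^\top v_\theta)\varphi(z^0)\equiv0 .
$$

Now (3) and $b^0\ne0$ give $v=0$. So the smallest eigenvalue $c$ of $U$ is positive.

**Step 2.** We have $H_t(\eta^0)=2\dot g_t\dot g_t^\top-2\varepsilon_t\nabla_\eta^2g(\eta^0,l_t)$, which has mean $2U$. Put

$$
\omega(r)=E\sup_{\|\eta-\eta^0\|\le r}\|H_t(\eta)-H_t(\eta^0)\|.
$$

Apply the ergodic theorem to $H_t(\eta^0)$ and to the supremum in this display. For each small $r$, almost surely,

$$
\limsup_{T\to\infty}\sup_{\|\eta-\eta^0\|\le r}\|T^{-1}\nabla^2Q_T(\eta)-2U\|\le\omega(r),
\qquad\text{where }\lim_{r\downarrow0}\omega(r)=0 \tag{4}
$$

by dominated convergence. Let the radius $r$ of $B$ satisfy $\omega(r)<c$. With probability tending to one, all eigenvalues of $\nabla^2F_T$ are then at least $cT$ throughout $B$.

Billingsley's theorem, with the Cramér–Wold device, states that $T^{-1/2}\sum_{t\le T}\xi_t\Rightarrow N(0,E\xi_t\xi_t^\top)$ for stationary, ergodic, square integrable martingale differences $\xi_t$. Taking $\xi_t=\varepsilon_t\dot g_t$ gives

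$$
W_T:=T^{-1/2}\nabla F_T(\eta^0)=-2T^{-1/2}\sum_t\varepsilon_t\dot g_t+o_p(1)\Rightarrow N(0,4\sigma^2U). \tag{5}
$$

**Step 3.** Let $d=\sqrt T(\eta^*-\eta^0)$. With probability tending to one,

$$
0\ge F_T(\eta^*)-F_T(\eta^0)\ge-\|W_T\|\,\|d\|+\tfrac c2\|d\|^2 ,
$$

so $d=O_p(1)$. Thus $\eta^*$ is interior to $B$ with probability tending to one, and part 1 follows. Integrating the Hessian from $\eta^0$ to $\eta^*$ and using (4), we obtain

$$
T^{-1/2}\nabla F_T(\eta^*)=W_T+2Ud+o_p(1). \tag{6}
$$

The right side is $O_p(1)$. Since $d$ vanishes outside $J$, the $J$-coordinates of (6) give $d_J=-\frac12U_J^{-1}(W_T)_J+o_p(1)$. Part 2 now follows from (5). □

*Proof of Theorem 3.1.* Take $B$ as in Lemma 2.2. By continuity at $\eta^0$, we may take it so small that, for some $c_0>0$ and all $\eta,\eta'\in B$,

$$
\theta_j\ne0\quad(j\in K),\qquad \vartheta^\top\vartheta'/\|\vartheta\|^3\ge c_0 .
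$$

**Step 1.** Put $\mu_j=\lambda_T\tilde w_j$. Since $\eta_T^{LS}$ is $\sqrt T$-consistent, $\tilde w_j=O_p(1)$ for $j\in K$, while $1/\tilde w_j=O_p(T^{-\gamma/2})$ for $j\in\bar K$. The conditions on $\lambda_T$ give

$$
\mu_j/\sqrt T\to_p0\quad(j\in K),\qquad \mu_j/\sqrt T\to_p\infty\quad(j\in\bar K). \tag{7}
$$

For $j\in K$, the fixed function $|\theta_j|/\|\vartheta\|$ is smooth on $B$. Lemma 2.2 therefore applies, with $J$ as in Section 3, to

$$
F_T(\eta)=Q_T(\eta)+\sum_{j\in K}\mu_j|\theta_j|/\|\vartheta\| .
$$

The resulting point $\eta^*$ has $\theta_j^*=0$ for $j\in\bar K$ by construction, and $\theta^*_j\ne0$ for $j\in K$ because it lies in $B$. By the lemma it has the required limit law. It remains to identify $\eta^*$ with $\eta_T^{DAL}$.

**Step 2.** Consider the event on which part 1 of Lemma 2.2 holds and $c_0\mu_j\ge\|\nabla F_T(\eta^*)\|$ for all $j\in\bar K$. Its probability tends to one, by (7) and part 2 of the lemma.

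On this event, take any $\eta\in B\setminus\{\eta^*\}$ at which the criterion is finite, and put $\eta_u=\eta^*+u(\eta-\eta^*)$ for $0\le u\le1$. Then

$$
Q_T^{DAL}(\eta_u)=F_T(\eta_u)+\frac{u}{\|\vartheta_u\|}\sum_{j\in\bar K}\mu_j|\theta_j| .
$$

Because $\vartheta_u-u(\vartheta-\vartheta^*)=\vartheta^*$,

$$
\frac{d}{du}\,\frac{u}{\|\vartheta_u\|}=\frac{\vartheta_u^\top\vartheta^*}{\|\vartheta_u\|^3}\ge c_0 . \tag{8}
$$

Also, $F_T$ is strictly convex on $B$, and its gradient at $\eta^*$ vanishes on $J$. Hence for $u>0$,

$$
\frac d{du}F_T(\eta_u)>\nabla F_T(\eta^*)^\top(\eta-\eta^*)\ge-\|\nabla F_T(\eta^*)\|\sum_{j\in\bar K}|\theta_j| .
$$

Combining the two bounds,

$$
\frac d{du}Q_T^{DAL}(\eta_u)>\sum_{j\in\bar K}\big(c_0\mu_j-\|\nabla F_T(\eta^*)\|\big)|\theta_j|\ge0 .
$$

So the criterion increases strictly along the segment from $\eta^*$ to $\eta$. Consequently $\eta^*$ minimizes it over $B$, and no other point of $B$ is a local minimizer. □

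The two remaining proofs concern Section 4 only.

*Proof of Lemma 4.1.* We use a compactness argument in the manner of Wald (1949), applied to the regression functions. By the ergodic theorem, the empirical law of $(l_t,\varepsilon_t)$ almost surely converges weakly to the true law. Fix such a sample path.

If the assertion fails on this path, there are $T_n\to\infty$ and $\eta_n\notin B\cup\check B$ with $\limsup_n T_n^{-1}Q_{T_n}(\eta_n)\le\sigma^2$. After a small perturbation we may assume $b_n\ne0$. Write $g_n=g(\eta_n,\cdot)$, $g^0=g(\eta^0,\cdot)$ and $z_n=s^\top\theta_n$. We pass to subsequences freely and pad $\vartheta_n$ with zeros to length $m$. Derivatives are taken in $l$, convergence of functions is locally uniform, and a limit $\infty$ means $|g_n|\to\infty$.

We first show that

$$
g_n\to G\ \text{ on an open set }O\text{ of full Lebesgue measure}\quad\Longrightarrow\quad G=g^0\ \text{ on }O. \tag{9}
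$$

Let $0\le\chi\le1$ be continuous with compact support in $O\times\mathbb R$, and let $N<\infty$. Weak convergence gives

$$
\sigma^2\ge E\big[\chi(l_t,\varepsilon_t)\min\{(\varepsilon_t+g^0(l_t)-G(l_t))^2,N\}\big].
$$

Let $\chi\uparrow1$ and $N\uparrow\infty$. By independence, $\sigma^2\ge\sigma^2+E\{g^0(l_t)-G(l_t)\}^2$. Positivity of the density and continuity of $G$ now give (9).

Next, differentiating twice gives

$$
\nabla^2g_n=M_ne^{\psi_n},\qquad \psi_n(l)=-\theta_{n0}\vartheta_n^\top l-\tfrac12(\vartheta_n^\top l)^2,
$$

where $M_n$ is a matrix of polynomials of degree at most two. Likewise $\nabla^2g^0=M^0e^{\psi^0}$. By (3), which uses only (C2), $g^0$ is not affine. Thus $M^0\not\equiv0$, and $g^0$ is not affine on any ball. Put $k_n=\|\vartheta_n\|\,\|\theta_n\|$.

**Case 1: $k_n$ is bounded.** Then $\psi_n$ converges to a polynomial $\psi$. Collect $g_n(0)$, $\nabla g_n(0)$ and the coefficients of $M_n$ in a vector $e_n$, and put $c_n=1+\|e_n\|$. We may assume that $e_n/c_n$ converges. By Taylor's formula, $g_n/c_n$ then converges, together with two derivatives, to a real analytic function $h$.

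If $c_n\to\infty$, the limit of $e_n/c_n$ has norm one, so $h\not\equiv0$. Then $g_n\to\infty$ off the null set $\{h=0\}$, contrary to (9).

Hence we may assume that $c_n$ converges. Then $M_n\to M$ for some $M$, and (9) gives $g_n\to g^0$ and $Me^\psi=M^0e^{\psi^0}$. The exponential of a nonconstant polynomial is not a rational function, and $\psi(0)=\psi^0(0)$. Therefore $\psi=\psi^0$, that is,

$$
\vartheta_n\vartheta_n^\top\to\vartheta^0(\vartheta^0)^\top,\qquad\theta_{n0}\vartheta_n\to\theta_0^0\vartheta^0 .
$$

After reflection if necessary, $\theta_n\to\theta^0$. The Gram matrix of the components of $(x,x\Phi(z_n))$ in $L^2([0,1]^m)$ has a nonsingular limit, by (3). So $g_n\to g^0$ forces $(a_n,b_n)\to(a^0,b^0)$. This contradicts $\eta_n\notin B\cup\check B$.

**Case 2: $k_n\to\infty$.** Then $\|\theta_n\|\to\infty$. We may assume that $z_n/\|\theta_n\|$ tends to an affine function $z\not\equiv0$, and that $\vartheta_n/\|\vartheta_n\|$ tends to a unit vector $v$. Write

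$$
g_n=\alpha_n(A_n+\rho_nC_n),\qquad \alpha_n=1+\|a_n\|,\qquad\rho_n=\|b_n\|\Phi(z_n)/\alpha_n,
$$

where $A_n=x^\top a_n/\alpha_n\to A$ and $C_n=x^\top b_n/\|b_n\|\to C\not\equiv0$.

Consider the convex set $\{z<0\}$. Since $\varphi(u)/\Phi(u)\sim|u|$ as $u\to-\infty$, the gradient of $k_n^{-1}\log\rho_n$ converges there to $|z|v\ne0$. Hence $k_n^{-1}\log\rho_n$ tends to $+\infty$, to $-\infty$, or to a function without critical points, whose zero set is null. Off that null set, $\rho_n$ tends to $\infty$ or to $0$.

- Where $\rho_n\to\infty$, we have $g_n\to\infty$ off $\{C=0\}$.
- Where $\rho_n\to0$, we have $g_n/\alpha_n\to A$. If $\alpha_n$ converges, the limit of $g_n$ is affine. If $\alpha_n\to\infty$, then $A\not\equiv0$ and $g_n\to\infty$ off $\{A=0\}$.

Reflection changes the sign of $z$ without changing $g_n$, so the same description holds on $\{z>0\}$. Thus $g_n$ converges on an open set of full measure to a limit that is locally affine or infinite. This contradicts (9), since $g^0$ is finite and is not affine on any ball. □

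*Proof of Corollary 4.2.* Take $B\subset\Theta$ as in Theorem 3.1. By the ergodic theorem and (7), both $Q_T(\eta^0)/T$ and $Q_T^{DAL}(\eta^0)/T$ tend to $\sigma^2$ in probability. Since $Q_T^{DAL}\ge Q_T$, Lemma 4.1 shows that, with probability tending to one, each criterion exceeds its value at $\eta^0$ everywhere outside $B\cup\check B$. Each criterion is invariant under reflection. With probability tending to one, each also has a unique minimizer over $B$, by Lemma 2.2 and Theorem 3.1. The result follows. □
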